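# No-Regret Learning under Model Misspecification: Optimal Plans with Entropic Preferences and Full Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A player faces a finite game for $T$ periods. Her structured conjectures describe the opponents' play as i.i.d., and she fears that they are all wrong. She commits to the plan that maximizes the criterion of Cerreia-Vioglio, Hansen, Maccheroni and Marinacci (2026). We assume a relative entropy penalty, undiscounted payoffs, trust in her own randomization, and a responsive aggregator, such as a smooth Bayesian one with a full-support prior.

We prove that, if feedback is fully informative and every i.i.d. law is a structured conjecture, then **every optimal plan has regret $o(T)$ against every sequence of opponents' actions**. This holds for any fixed positive fear of misspecification, however small, and can fail when the fear is absent. No-regret learning is thus derived from preferences.

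The proof rests on a counterpart of Berk's theorem, which holds under full feedback for every compact structured set in which full-support conjectures are dense. At almost every empirical frequency, and away from the two ends of the horizon, the player asymptotically acts on the conjecture that maximizes a weighted sum of log-likelihood and robust value. Among these structured sets, only the whole simplex gives no regret in all decision problems.

Finally, when the structured sets are whole simplices and payoffs are observable, the steady states of long-lived populations of such players approach Nash equilibrium. Their limits need not be Self-Confirming Equilibria under Model Misspecification in the sense of Formenti (2026).

# Chapter 1. Introduction

This paper studies how a player learns in a recurrent game when she treats her statistical models of the opponents as approximations and is averse to their being misspecified.

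Formenti (2026) introduces misspecification-sensitive preferences into games with feedback. He defines Self-Confirming Equilibrium under Model Misspecification (SCEM) and Robust Nash Equilibrium (R-NE), shows that a mixed Nash equilibrium need not be either, and leaves open a theory of learning in the spirit of Berk–Nash equilibrium. We apply the entropic version of his criterion to the player's whole plan of action and determine what optimal plans do over long horizons.

The main result connects two approaches to learning in games. A Bayesian learner with i.i.d. models maximizes a well-defined preference, but she can do very badly when play is not i.i.d. A no-regret learner is protected against every sequence, but her protection is usually imposed as a requirement on the algorithm. We show that, with full feedback and all i.i.d. models, adding any entropic fear of misspecification to the first learner's ex ante preferences turns her into the second.

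The paper is organized as follows.

- Section 1.1 discusses earlier work, and Section 1.2 fixes notation.
- Chapter 2 presents the model and the results: the selection of conjectures (Theorem 2.9), no regret (Theorem 2.12), and steady states (Theorem 2.17).
- Appendix A proves two auxiliary results, including the Liouville theorem on which the argument turns. Appendix B proves the results of Chapter 2.

## 1.1 Misspecification, from Equilibrium to Learning

### Misspecification Aversion

Cerreia-Vioglio et al. (2026) evaluate an act in two steps. They first compute a penalized worst case around each structured model, and then aggregate over the models. With relative entropy, the first step is the multiplier criterion of Hansen and Sargent (2001). We evaluate plans ex ante, as in the commitment approach of Hansen and Sargent (2005). The idea that ex ante optimality dictates a non-Bayesian reweighting of models appears in Hanany and Klibanoff (2009).

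Two studies of long-run behavior are especially close. Battigalli et al. (2019) give a learning foundation for the ambiguity-averse self-confirming equilibrium of Battigalli et al. (2015). Lanzani (2025) studies an agent who applies the one-period entropic criterion in each round and adjusts her fear to the fit of her models. In both, the weights on models follow Bayes' rule. Here no updating rule is assumed.

### No-Regret Learning

Hannan (1957) constructed plans that do asymptotically as well as the best constant action against every sequence. Fudenberg and Levine (1995) obtain this property by smoothing fictitious play, Hart and Mas-Colell (2000) by regret matching, and Auer et al. (2002) when only realized payoffs are observed.

The closest antecedent of our main result is Merhav (2011, Section 4). He shows that a suitable pathwise guarantee makes a strategy asymptotically optimal for exponential moments under all i.i.d. sources at once. In our setting this says that no regret is *sufficient* for approximate optimality, and Lemma 2.5(i) is a version of his observation. We prove that no regret is *necessary* for exact optimality. Example 2.14 shows that this cannot be deduced from a comparison of asymptotic values.

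### Learning in Games

Berk (1966) shows that a misspecified posterior concentrates on the models closest to the truth in relative entropy. Fudenberg, Lanzani and Strack (2023) give a pathwise version, and Esponda and Pouzo (2016) build an equilibrium notion on this selection. Our selection rule adds a bonus for models that promise a high value. A bonus of this form was introduced by Kumar and Becker (1982) as a device to induce exploration. Here it results from optimization, it does not vanish, and it arises although the player has nothing to explore.

Fudenberg and Levine (1993) show that steady states of patient, long-lived Bayesians approach Nash equilibrium. Fudenberg and He (2026) remove the restriction on the order of limits for priors comparable to products of Dirichlet distributions, and show that full support alone is insufficient. Our steady-state theorem needs no regularity of the prior beyond full support, but the support must include correlated conjectures.

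## 1.2 Mathematical Preliminaries and Notation

For a finite set $B$, let $\Delta(B)$ be the simplex, $e_b$ the unit vectors of $\mathbb R^B$, and $\mathbf 1$ the vector of ones. For $S\subseteq B$, we identify $\mathbb R^S$ with the vectors that vanish off $S$. We write $|z|$ for the Euclidean norm, $\operatorname{osc}(z)=\max_b z_b-\min_b z_b$, and $q^y=\prod_b q_b^{y_b}$. The conventions are $0^0=1$ and $0\log 0=0$.

Relative entropy is denoted by $\mathrm{KL}(p\|q)$. Let $\lambda>0$, let $g:B\to\mathbb R$, and let $\tilde q$ be the probability proportional to $q\,e^{-g/\lambda}$. Direct computation gives the Gibbs identity

$$
p\cdot g+\lambda\,\mathrm{KL}(p\|q)=-\lambda\log\sum_b q_be^{-g_b/\lambda}+\lambda\,\mathrm{KL}(p\|\tilde q). \tag{1.1}
$$

We use Pinsker's inequality $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$ and the following published results.

1. *Minimax* (Sion, 1958). A continuous concave–convex function on a product of compact convex sets has a saddle point.
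2. *Convex functions* (Rockafellar, 1970, Theorems 10.9 and 25.5). On an open convex subset of Euclidean space, a pointwise bounded sequence of finite convex functions has a locally uniformly convergent subsequence. A finite convex function on such a set is differentiable almost everywhere.
3. *Zero–one law* (Hewitt and Savage, 1955). A measurable function of an i.i.d. sequence that is invariant under finite permutations is almost surely constant.
4. *Bandit regret* (Auer et al., 2002, Corollary 3.2). Consider $m$ actions, $T$ periods, and payoffs in $[0,1]$. There is a randomized plan that uses only its own realized payoffs and has expected regret at most $2.63\sqrt{Tm\log m}$ against every fixed payoff sequence.

# Chapter 2. No-Regret Learning under Model Misspecification

This chapter proceeds in four steps. First, we define optimal plans and show that, under full feedback, they are robust best replies to a conjecture that depends only on the counts of past observations. Second, we identify the limit of this behavior. Third, we show that it has no regret when the structured set is the whole simplex. Fourth, we turn to populations and compare their steady states with SCEM.

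## 2.1 Plans and Model Misspecification

Fix a finite game with feedback and one of its players. Let $A$ be her set of actions, $B$ the set of her opponents' action profiles, $u:A\times B\to\mathbb R$ her utility, and $f(a,b)$ the message she receives. Payoffs are *observable* if $u(a,b)$ is determined by $a$ and $f(a,b)$. Feedback is *fully informative* if $b$ itself is so determined.

For $x\in\Delta(A)$ and $p\in\Delta(B)$, let $u(x,b)$ and $U(x,p)$ denote expected utilities, and let $v(p)=\max_aU(a,p)$. A *best reply* always means a maximizer of expected utility.

Fix $\lambda\in(0,\infty)$. A larger $\lambda$ means less fear of misspecification. By (1.1), the robust evaluation of $x$ at the conjecture $q$ is

$$
w(x,q):=\min_{p}\{U(x,p)+\lambda\,\mathrm{KL}(p\|q)\}=-\lambda\log\sum_bq_be^{-u(x,b)/\lambda}.
$$

The minimum is attained at the probability $q[x]$ proportional to $q\,e^{-u(x,\cdot)/\lambda}$.

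**Definition 2.1.** The *robust value* of $q$ is $r(q):=\max_{x\in\Delta(A)}w(x,q)$. A maximizer $x$ is a *robust best reply* to $q$, and $\tau(q):=q[x]$ is the *worst case* of $q$.

Lemma A.1 shows that $\tau(q)$ does not depend on the choice of $x$, and that it is the unique minimizer in

$$
r(q)=\min_p\{v(p)+\lambda\,\mathrm{KL}(p\|q)\}. \tag{2.1}
$$

Throughout the paper, the set $\mathrm Q\subseteq\Delta(B)$ of structured conjectures is nonempty and is the closure of its full-support elements. Examples are the whole simplex, the set of product measures, and any compact set of full-support conjectures. Evaluations at different conjectures are aggregated by a functional $J:C(\mathrm Q)\to\mathbb R$, which we always assume to be responsive.

**Definition 2.2.** The aggregator $J$ is *responsive* if for each $M>0$ there are a finite Borel measure $\mu$ with support $\mathrm Q$ and a constant $\Gamma$ such that

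$$
\int(h-g)\,d\mu\le J(h)-J(g)\le\Gamma\|h-g\|_\infty\qquad\text{whenever }-M\le g\le h\le M .
$$

**Example 2.3.** Consider the smooth Bayesian aggregator $J(g)=\phi^{-1}(\int\phi(g)\,d\mu_0)$ of Klibanoff, Marinacci and Mukerji (2005), which is the leading example in Formenti (2026). It is responsive if $\mu_0$ has support $\mathrm Q$ and $\phi$ has a continuous positive derivative. Indeed, one can take $\Gamma=\max\phi'/\min\phi'$ on $[-M,M]$ and $\mu=\mu_0/\Gamma$. The aggregator $(1-\varepsilon)\min g+\varepsilon\int g\,d\mu_0$ is responsive for every $\varepsilon\in(0,1]$. The pure minimum is not, unless $\mathrm Q$ is a singleton.

From now on, $\mu$ and $\Gamma$ correspond to a fixed $M>\|u\|_\infty$.

A *$T$-period plan* $\sigma$ assigns a mixed action to each history of own actions and messages. Let $F_\sigma(b_1,\dots,b_T)$ be its expected total payoff against the sequence $b_1,\dots,b_T$. The expectation is over the player's own randomization, which she treats as an objective lottery in the manner of Anscombe and Aumann (1963). By Kuhn's theorem, the functions $F_\sigma$ form a compact convex set. The robust evaluation of $\sigma$ at $q$ is

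$$
W_\sigma(q):=\min_{P\in\Delta(B^T)}\big\{\mathbb E_PF_\sigma+\lambda\,\mathrm{KL}(P\|q^{\otimes T})\big\}=-\lambda\log Z_\sigma(q),
$$

where $Z_\sigma(q):=\mathbb E_{q^{\otimes T}}\,e^{-F_\sigma/\lambda}$.

**Definition 2.4.** A $T$-period plan is *optimal* if it maximizes $J(W_\sigma/T)$.

Optimal plans exist by compactness and continuity. Repeating one action $a$ has value $J(w(a,\cdot))$ for every $T$, so the criterion agrees with the static one on constant plans. The new ingredients, relative to SCEM, are that the player may condition on her observations and may randomize.

**Lemma 2.5.** *Suppose that payoffs are observable.*

*(i) Every $T$-period plan satisfies $W_\sigma\le Tr$. There is a constant $C$ such that, for each $T$, some plan satisfies $W_\sigma\ge Tr-C\sqrt T$.*

*(ii) Every optimal plan maximizes $\sigma'\mapsto\int W_{\sigma'}\,d\pi$ for some measure $\pi\ge\mu$ on $\mathrm Q$ of total mass $\mu(\mathrm Q)+\Gamma$.*

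*(iii) There are numbers $\varepsilon_T\to0$ such that every optimal plan satisfies $W_\sigma\ge T(r-\varepsilon_T)$ on $\mathrm Q$.*

*Proof.* See Appendix B. □

## 2.2 Information and Working Conjectures

In Sections 2.2–2.4, feedback is fully informative. Every plan then has the same payoff function as a plan of the form $\sigma(b_1,\dots,b_t)\in\Delta(A)$: take the law of the next action when the original plan faces $b_1,\dots,b_t$. We consider plans of this form, carried out with fresh randomization in each period. A history $h=(b_1,\dots,b_t)$ has *counts* $n(h)=\sum_je_{b_j}$ and *frequency* $n(h)/t$.

Let $D=\mathbb R^B$ if all conjectures in $\mathrm Q$ have full support, and let $D=[0,\infty)^B$ otherwise. For each optimal plan $\sigma$, fix a measure $\pi$ as in Lemma 2.5(ii). For $y\in D$, define

$$
H_T(y):=\int\frac{q^y}{Z_\sigma(q)}\,\pi(dq),\qquad H_t(y):=\min_{x\in\Delta(A)}\sum_be^{-u(x,b)/\lambda}H_{t+1}(y+e_b). \tag{2.2}
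$$

These numbers are finite and positive, so we may set $L_t:=\log H_t$. The *working conjecture* at a history $h$ of length $t<T$ is the probability $q(h)$ with

$$
q(h)_b\ \propto\ H_{t+1}(n(h)+e_b).
$$

Its worst case $p(h):=\tau(q(h))$ is the *forecast*. Finally, define

$$
\ell(s,y):=\max_{q\in\mathrm Q}\{y\cdot\log q+s\,r(q)/\lambda\},\qquad(s,y)\in[0,1]\times D .
$$

**Lemma 2.6.** *Suppose that feedback is fully informative.*

*(i) At every history $h$, an optimal plan prescribes a robust best reply to $q(h)$.*

*(ii) Each $L_t$ is convex on $D$.*

*(iii) The function $\ell$ is continuous. Along any sequence of optimal plans with horizons $T_k\to\infty$, if $0\le t_k\le T_k$, $y_k\in D$ and $(t_k,y_k)/T_k\to(s,y)$, then $L_{t_k}(y_k)/T_k\to\ell(s,y)$.*

*Proof.* See Appendix B. □

The committed player therefore behaves like a myopic one who holds the conjecture $q(h)$. In general this conjecture is not the Bayesian update of her prior.

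## 2.3 The Selection of Structured Conjectures

**Definition 2.7.** The conjectures *selected* by a frequency $p\in\Delta(B)$ are

$$
\Theta(p):=\operatorname*{argmax}_{q\in\mathrm Q}\ \{r(q)-\lambda\,\mathrm{KL}(p\|q)\}.
$$

The frequency $p$ is *regular* if:

1. all members of $\Theta(p)$ have the same worst case, denoted by $p^*$;
2. either $p^*$ and $p$ have the same support, or all conjectures in $\mathrm Q$ have full support.

**Lemma 2.8.** *Lebesgue-almost every $p$ is regular and selects a single conjecture. If $\mathrm Q=\Delta(B)$, then every $p$ is regular, $p^*=p$, and the maximum in Definition 2.7 equals $v(p)$.*

*Proof.* See Appendix B. □

The next result is the counterpart of Berk's theorem. It assumes nothing about the process that generates the history.

**Theorem 2.9.** *Suppose that feedback is fully informative. Let $\sigma_k$ be optimal plans with horizons $T_k\to\infty$. Let $h_k$ be histories of length $t_k$, with $t_k/T_k\to s\in(0,1)$, whose frequencies converge to a regular $p$. Then:*

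*(i) the forecasts $p(h_k)$ converge to $p^*$, and every limit point of $\sigma_k(h_k)$ is a best reply to $p^*$;*

*(ii) if $\Theta(p)=\{q\}$, then $q(h_k)\to q$, and every limit point of $\sigma_k(h_k)$ is a robust best reply to $q$.*

*Proof.* See Appendix B. □

The selection does not depend on $J$, so neither the prior nor the attitude toward ambiguity affects it. Since $|r|\le\|u\|_\infty$, limit points of selected conjectures as $\lambda\to\infty$ minimize $\mathrm{KL}(p\|\cdot)$, which is Berk's rule.

For finite $\lambda$, the player favors conjectures that promise a high value. To see why, let $x$ be a robust best reply to $q$. Identity (1.1) gives

$$
r(q)-\lambda\,\mathrm{KL}(p\|q)=U(x,p)-\lambda\,\mathrm{KL}(p\|\tau(q)).
$$

Thus a conjecture is scored by how its recommendation has performed and by how well its *worst case* fits the data. A player who has planned for unfavorable distortions reads the data as an unfavorable distortion of a better model.

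**Example 2.10.** The correct conjecture can be discarded. Let $p$ have full support, and suppose that no best reply to $p$, pure or mixed, has a payoff that is constant in $b$. By Lemma A.1(iii), there is a full-support $q$ with $\tau(q)=p$. Let $\mathrm Q=\{p,q\}$. By (2.1), the score of a conjecture at $p$ is at most $v(p)$, with equality exactly when its worst case is $p$. The hypothesis on best replies gives $\tau(p)\ne p$. Hence $\Theta(p)=\{q\}$ and $q\neq p$.

## 2.4 No Regret

**Definition 2.11.** The *regret* of a $T$-period plan $\sigma$ is

$$
\operatorname{Reg}(\sigma):=\max_{t\le T}\ \max_{b_1,\dots,b_t}\ \Big\{\max_{a\in A}\sum_{j=1}^tu(a,b_j)-\sum_{j=1}^tu\big(\sigma(b_1,\dots,b_{j-1}),b_j\big)\Big\}.
$$

We can now state the main result.

**Theorem 2.12.** *Suppose that feedback is fully informative, $\lambda\in(0,\infty)$, and $J$ is responsive.*

*(i) If $\mathrm Q=\Delta(B)$, then for every finite decision problem $(A,u)$,*

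$$
\lim_{T\to\infty}\ \sup_{\sigma\text{ optimal}}\ \frac{\operatorname{Reg}(\sigma)}T=0 .
$$

*(ii) If $\mathrm Q\ne\Delta(B)$, then there is a finite decision problem $(A,u)$ in which*

$$
\liminf_{T\to\infty}\ \inf_{\sigma\text{ optimal}}\ \frac{\operatorname{Reg}(\sigma)}T>0 .
$$

*Proof.* See Appendix B. □

When $\mathrm Q=\Delta(B)$, optimism in selecting the conjecture exactly cancels pessimism in evaluating it. The player then approximately best replies to the empirical frequency, as in fictitious play. This alone does not give no regret, because fictitious play can be exploited by a sequence that keeps the player near indifference.

The difference lies in the behavior near indifference. A frequency at which actions with different risks tie is the worst case of a whole set of conjectures, whose robust best replies mix the tied actions in different proportions. The proof shows that the working conjecture approaches this set even at the tie. Its main step, Theorem A.2, rules out kinks of $L_t$ on the scale of a single observation.

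The next two examples show that the result needs both a positive fear and more than approximate optimality. In both, $A=B=\{0,1\}$, $u(a,b)=\mathbf 1\{a=b\}$, and $\mathrm Q=\Delta(B)$.

**Example 2.13.** Consider an expected utility maximizer, which corresponds to $\lambda=\infty$, with a $\mathrm{Beta}(1,\sqrt2)$ prior. Her predictive probability never equals $1/2$, so her optimal plan is deterministic. Against the sequence that always contradicts her guess she earns $0$, while some constant action earns at least $T/2$. With the same prior and any finite $\lambda$, her regret is $o(T)$.

**Example 2.14.** Let $\lambda=6$ and let $T$ be a multiple of $8$. Alter an optimal plan only along the sequence $0101\cdots$, so that it guesses wrongly in every period after $T/4$. The new plan has regret at least $T/4$.

The affected sequences have probability at most $2^{-T/4}$ under every $q^{\otimes T}$. Hence $Z_\sigma(q)$ changes by at most $2^{-T/4}$, while $Z_\sigma(q)\ge e^{-T/6}$. Since $(\log2)/4>1/6$, the new plan is optimal up to an exponentially small error.

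Theorem 2.12 covers every sequence, so it also applies to opponents who are themselves learning. Recall that a distribution over action profiles is a *coarse correlated equilibrium* if no player gains by deviating to a constant action.

**Corollary 2.15.** *Let the same players play a finite game for $T$ periods with fully informative feedback. Suppose that each player $i$ follows an optimal plan for $\mathrm Q_i=\Delta(A_{-i})$, some $\lambda_i\in(0,\infty)$, and some responsive $J_i$. As $T\to\infty$, the distance from the empirical distribution of play to the set of coarse correlated equilibria tends to zero in probability. In a two-player zero-sum game, the empirical marginals approach the sets of optimal strategies in probability.*

*Proof.* See Appendix B. □

## 2.5 Steady States and Self-Confirming Equilibrium

We now return to large populations and partial feedback. Agents live for $T$ periods, and each age has mass $1/T$ in each role. Matching is independent across roles and periods. The agents in role $i$ follow a plan $\sigma_i$ that is optimal for $(\mathrm Q_i,\lambda_i,J_i)$.

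**Definition 2.16.** A mixed action profile $\alpha$ is a *$T$-steady state* if each $\alpha_i$ is the average, over the $T$ ages, of the law of the action that $\sigma_i$ takes against i.i.d. draws from $\alpha_{-i}=\bigotimes_{j\ne i}\alpha_j$.

These averages are polynomial in $\alpha$, so steady states exist by Brouwer's theorem.

**Theorem 2.17.** *Let $\alpha$ be a limit of $T_k$-steady states with $T_k\to\infty$.*

*(i) If payoffs are observable and $\mathrm Q_i=\Delta(A_{-i})$ for every $i$, then $\alpha$ is a Nash equilibrium.*

*(ii) Suppose that feedback is fully informative, that $\alpha_{-i}$ is regular for player $i$, and that it selects a single conjecture $q\in\mathrm Q_i$. Then $\alpha_i$ is a robust best reply to $q$.*

*Proof.* See Appendix B. □

Part (ii) is the analogue, for these players, of the Berk–Nash conditions. Part (i) shows that their long-run play can differ from SCEM.

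**Example 2.18.** Consider the following game, with fully informative feedback, a common $\lambda$, and $\mathrm Q_i=\Delta(A_{-i})$.

| | Left | Right |
|---|---|---|
| **Bet** | $1,\ 0$ | $0,\ 1$ |
| **Safe** | $\frac12,\ 1$ | $\frac12,\ 0$ |

In the unique Nash equilibrium both players mix equally, so all steady states converge to this profile.

Under full feedback, SCEM coincides with R-NE (Formenti, 2026, Section 2.4). The latter requires every action in the support of $\alpha_i$ to maximize $w_i(\cdot,\alpha_{-i})$ among pure actions. It is therefore a Nash equilibrium of the game with payoffs $-e^{-u_i/\lambda}$. That equilibrium is unique, and it gives Left probability $1/(1+e^{-1/(2\lambda)})>\frac12$.

Randomization alone does not account for the difference, since Safe is the only robust best reply to $(\frac12,\frac12)$ even among mixed actions. The ability to react to the data is what makes betting acceptable.

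## 2.6 Conclusions

For a committed player with entropic preferences, a responsive aggregator and full feedback, fear of misspecification tilts Berk's selection toward valuable conjectures. If all i.i.d. conjectures are structured, optimality forces no regret. The fear then protects the player against nonstationary play, while long-run steady states satisfy the ordinary Nash conditions.

Several questions remain open. Our proof uses compactness and gives no rate for the regret. It uses relative entropy to reduce histories to counts, so other statistical distances call for a different argument. Under partial feedback we have obtained only the steady-state result, and we make no claim about arbitrary sequences. Finally, one may ask whether Markov conjectures force no regret against Markov decision rules.

# Appendix A

This appendix proves two auxiliary results. In both appendices we set $\lambda=1$. This loses no generality: replace $u$ by $u/\lambda$ and $J$ by the responsive aggregator $g\mapsto J(\lambda g)$.

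Part (i) of the first lemma is the usual saddle-point property of exponential criteria; compare Merhav (2011, Theorem 1).

**Lemma A.1.**

*(i) A mixed action $x$ is a robust best reply to $q$ if and only if it is a best reply to $q[x]$. In that case, for all $p$,*

$$
v(p)+\mathrm{KL}(p\|q)\ge r(q)+\mathrm{KL}(p\|q[x]), \tag{A.1}
$$

*with equality at $p=q[x]$. Hence $\tau(q)$ is well defined, has the same support as $q$, and is the unique minimizer in (2.1).*

*(ii) The maps $r$ and $\tau$ are continuous, and the robust best reply correspondence has closed graph and convex values.*

*(iii) The map $\tau:\Delta(B)\to\Delta(B)$ is onto.*

*(iv) If $q$ and $q'$ have the same support, then $\mathrm{KL}(\tau(q)\|\tau(q'))\le\frac14\operatorname{osc}(\log q-\log q')^2$, where the oscillation is taken on that support.*

*Proof.* (i) The function $w(\cdot,q)$ is concave and differentiable, with gradient $U(\cdot,q[x])$ at $x$. The equivalence is its first-order condition. Inequality (A.1) follows from (1.1) and $v(p)\ge U(x,p)$. The latter is an equality at $p=q[x]$.

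(ii) The function $w$ is jointly continuous and is concave in $x$. This gives the claims about $r$ and robust best replies. The map $(x,q)\mapsto q[x]$ is continuous, so the closed graph property implies that $\tau$ is continuous.

(iii) Given $p$, take a best reply $a$ to $p$ and let $q\propto p\,e^{u(a,\cdot)}$. Then $q[a]=p$, so $\tau(q)=p$ by (i).

(iv) Let $p=\tau(q)$, $p'=\tau(q')$ and $\omega=\operatorname{osc}(\log q-\log q')$. Apply (A.1) to the pairs $(p',q)$ and $(p,q')$, add, and use (2.1). This gives

$$
\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)\le(p'-p)\cdot(\log q'-\log q)\le\tfrac12\omega\|p-p'\|_1 .
$$

By Pinsker's inequality, the left side is at least $\|p-p'\|_1^2$. Hence $\|p-p'\|_1\le\omega/2$, and the claim follows. □

For nonempty $S\subseteq B$ and $z\in\mathbb R^S$, let $\operatorname{sm}(z)$ be the probability on $S$ proportional to $e^z$. Define

$$
\Psi_S(z):=\min_{x\in\Delta(A)}\log\sum_{b\in S}e^{z_b-u(x,b)}=\max_{p\in\Delta(S)}\{p\cdot z-p\cdot\log p-v(p)\}.
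$$

The second equality is (2.1) at $q=\operatorname{sm}(z)$, and the maximizer is unique. Therefore $\Psi_S$ is convex, nondecreasing and differentiable, with

$$
\nabla\Psi_S(z)=\tau(\operatorname{sm}(z)). \tag{A.2}
$$

For each $p^*$, the set $\{z:\nabla\Psi_S(z)=p^*\}$ is convex, because it is the set of minimizers of $\Psi_S(z)-p^*\cdot z$.

The next result is a Liouville theorem for the recursion (2.2). Its last step is the classical zero–one argument for the theorem of Choquet and Deny (1960). The entropy estimate in Step 2 makes that argument available for our nonlinear recursion.

**Theorem A.2.** *Let $K\subseteq\mathbb R^S$ be a nonempty compact convex set on which $\nabla\Psi_S$ equals a constant $p^*$. Let $\Lambda_0,\Lambda_1,\dots:\mathbb R^S\to\mathbb R$ be convex functions such that, for all $j$, $y$ and $d$,*

$$
\Lambda_j(y+d)-\Lambda_j(y)\le\max_{\xi\in K}\xi\cdot d,\qquad\Lambda_j(y)=\Psi_S\big((\Lambda_{j+1}(y+e_b))_{b\in S}\big).
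$$

*Then $(\Lambda_1(e_b))_{b\in S}\in K+\mathbb R\mathbf 1$.*

*Proof.* For almost every $y_0\in\mathbb R^S$, all the $\Lambda_j$ are differentiable at all points of $y_0+\mathbb Z^S$. Fix such a $y_0$. By the first hypothesis, all these gradients belong to $K$.

*Step 1: the gradient is a martingale.* Let

$$
z_j(y)=(\Lambda_{j+1}(y+e_b))_{b\in S},\qquad p_j(y)=\nabla\Psi_S(z_j(y)).
$$

The first hypothesis bounds $\operatorname{osc}(z_j(y))$ uniformly. By (A.2) and the definition of $\tau$, all coordinates of $p_j(y)$ are therefore at least some constant $c>0$.

Let $\mathbb P$ be the law on $S^{\mathbb N}$ of the increments of the Markov chain with $Y_0=y_0$ and $Y_{j+1}=Y_j+e_b$ with probability $p_j(Y_j)_b$. Differentiating the recursion gives

$$
\nabla\Lambda_j(y)=\sum_{b\in S}p_j(y)_b\,\nabla\Lambda_{j+1}(y+e_b).
$$

Thus $\xi_j:=\nabla\Lambda_j(Y_j)$ is a $K$-valued martingale under $\mathbb P$.

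*Step 2: $\mathbb P$ is absolutely continuous with respect to the i.i.d. law $\mathbb P^*=(p^*)^{\otimes\mathbb N}$.* Fix $j$ and $y\in y_0+\mathbb Z^S$. Write $z=z_j(y)$, $\xi=\nabla\Lambda_j(y)$ and $\xi^b=\nabla\Lambda_{j+1}(y+e_b)$. Convexity gives $z_b-z_{b'}\le\xi^b\cdot(e_b-e_{b'})$. Subtracting $\xi\cdot(e_b-e_{b'})$ from both sides, we get

$$
\operatorname{osc}(z-\xi)\le\sqrt2\,\max_b|\xi^b-\xi|. \tag{A.3}
$$

Since $\xi\in K$, we have $p^*=\tau(\operatorname{sm}(\xi))$. Lemma A.1(iv) and (A.3) yield

$$
\mathrm{KL}(p_j(y)\|p^*)\le\frac12\max_b|\xi^b-\xi|^2\le\frac1{2c}\sum_bp_j(y)_b\,|\xi^b-\xi|^2 .
$$

Let $\mathbb P_N$ and $\mathbb P_N^*$ be the laws of the first $N$ increments. The chain rule for relative entropy and the orthogonality of martingale increments give

$$
\mathrm{KL}(\mathbb P_N\|\mathbb P^*_N)\le\frac1{2c}\,\mathbb E|\xi_N-\xi_0|^2\le\frac{(\operatorname{diam}K)^2}{2c}.
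$$

The bound does not depend on $N$. The likelihood ratios $d\mathbb P_N/d\mathbb P_N^*$ are therefore uniformly integrable under $\mathbb P^*$, and so $\mathbb P\ll\mathbb P^*$.

*Step 3: the martingale is constant.* The vector $\xi_j$ depends on the first $j$ increments only through their sum. Its coordinatewise limit superior is thus invariant under finite permutations. By the zero–one law it is constant $\mathbb P^*$-almost surely, and hence $\mathbb P$-almost surely. A bounded martingale with a constant limit is constant, so $\xi_1=\xi_0$ almost surely.

Every $b\in S$ has positive probability as the first increment. Hence the right side of (A.3) vanishes at $j=0$ and $y=y_0$. This gives $z_0(y_0)\in K+\mathbb R\mathbf 1$. That set is closed and $z_0$ is continuous, so we conclude by letting $y_0\to0$. □

# Appendix B

This appendix proves the results of Chapter 2 in the order in which they appear.

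### Proof of Lemma 2.5

(i) Take $P=\tau(q)^{\otimes T}$. Under $P$, each $b_t$ is independent of the player's action in period $t$, so $\mathbb E_PF_\sigma\le Tv(\tau(q))$. By (2.1), $W_\sigma(q)\le Tr(q)$.

Since payoffs are observable, the bandit regret bound of Section 1.2 gives a plan $\sigma^0$ such that

$$
F_{\sigma^0}(b_1,\dots,b_T)\ge\sum_tu(x,b_t)-C\sqrt T
$$

for all $x\in\Delta(A)$ and all sequences. Taking for $x$ a robust best reply to $q$ gives $Z_{\sigma^0}(q)\le e^{C\sqrt T-Tr(q)}$.

(ii) Let $\sigma$ be optimal and let $\sigma'$ be any plan. Put $g=W_\sigma/T$, $g'=W_{\sigma'}/T$ and $\delta=g'-g$, viewed as functions on $\mathrm Q$. Comparing both $g$ and $g'$ with $\min(g,g')$, responsiveness gives

$$
0\ge J(g')-J(g)\ge\int\delta^+\,d\mu-\Gamma\|\delta^-\|_\infty . \tag{B.1}
$$

This forces $\min\delta\le0$, so that $\|\delta^-\|_\infty=-\min\delta$. It follows that

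$$
\min_{\zeta\in\Delta(\mathrm Q)}\int\delta\,d(\mu+\Gamma\zeta)\le0\qquad\text{for every }\sigma'.
$$

The integral is continuous, concave in $F_{\sigma'}$, and affine in $\zeta$. By the minimax theorem, a single $\zeta$ makes it nonpositive for all $\sigma'$. Take $\pi=\mu+\Gamma\zeta$.

(iii) Apply (B.1) with $\sigma'=\sigma^0$. By (i), $\delta\ge r-g-C/\sqrt T$ and $r-g\ge0$. Therefore

$$
0\le\int(r-g)\,d\mu\le(\Gamma+\mu(\mathrm Q))\,C/\sqrt T. \tag{B.2}
$$

It remains to make this estimate uniform. If $q'\ge(1-\eta)q$ coordinatewise, then $Z_\sigma(q')\ge(1-\eta)^TZ_\sigma(q)$, and so

$$
g(q)\ge g(q')+\log(1-\eta). \tag{B.3}
$$

Take optimal plans with horizons $T_k\to\infty$, their functions $g_k$, and conjectures $q_k\to q$ in $\mathrm Q$. Fix $\eta\in(0,1)$. Full-support conjectures are dense in $\mathrm Q$, so for small $\kappa>0$ the relatively open set

$$
N=\{q'\in\mathrm Q:\ |r(q')-r(q)|<\eta,\ \ q'_b>(1-\eta)q_b+\kappa\text{ for all }b\}
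$$

is nonempty. Hence $\mu(N)>0$. By (B.2), there are $q_k'\in N$ with $(r-g_k)(q_k')\to0$. For large $k$ we have $q_k'\ge(1-\eta)q_k$. Then (B.3) gives

$$
\limsup_k\,(r-g_k)(q_k)\le\eta-\log(1-\eta).
$$

Letting $\eta\to0$ and using the compactness of $\mathrm Q$ proves the claim. □

### Proof of Lemma 2.6

(i) For a $(T-t)$-period plan $\sigma'$ and $y\in D$, define

$$
G_t(y,\sigma'):=\int q^y\,\frac{Z_{\sigma'}(q)}{Z_\sigma(q)}\,\pi(dq).
$$

Then $G_T=H_T$. If $\sigma'$ starts with $x$ and continues with $\sigma'_b$ after observing $b$, then

$$
G_t(y,\sigma')=\sum_be^{-u(x,b)}\,G_{t+1}(y+e_b,\sigma'_b).
$$

Backward induction gives $H_t(y)=\min_{\sigma'}G_t(y,\sigma')$. All coefficients in the last display are positive. Hence, if $\sigma'$ is a minimizer, every continuation $\sigma_b'$ is a minimizer and $x$ attains the minimum in (2.2).

For any $T$-period plan $\sigma'$, the inequality $z-1\ge\log z$ and Lemma 2.5(ii) give

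$$
G_0(0,\sigma')-G_0(0,\sigma)=\int\Big(\frac{Z_{\sigma'}}{Z_\sigma}-1\Big)d\pi\ge\int(W_\sigma-W_{\sigma'})\,d\pi\ge0 .
$$

So $\sigma$ minimizes $G_0(0,\cdot)$. By induction on the length of $h$, the action $\sigma(h)$ attains the minimum in (2.2) at $y=n(h)$. This says that it is a robust best reply to $q(h)$.

(ii) The function $L_T$ is convex by Hölder's inequality. Moreover,

$$
L_t(y)=\Psi_B\big((L_{t+1}(y+e_b))_{b\in B}\big), \tag{B.4}
$$

and $\Psi_B$ is convex and nondecreasing. Convexity of $L_t$ follows by backward induction.

(iii) The objective that defines $\ell$ is jointly upper semicontinuous and $\mathrm Q$ is compact. So the maximum is attained and $\ell$ is upper semicontinuous. At a maximizer, $q_b>0$ whenever $y_b\ne0$, so the objective is continuous in $q$ there. By density, $\ell$ equals the supremum over the full-support elements of $\mathrm Q$. It is therefore also lower semicontinuous.

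Apply Lemma 2.5(i) to the $(T-t)$-period plans in $H_t=\min_{\sigma'}G_t$, and apply Lemma 2.5(i) and (iii) to $\sigma$. This gives

$$
e^{-T\varepsilon_T}\int q^ye^{t\,r(q)}\,\pi(dq)\ \le\ H_t(y)\ \le\ e^{C\sqrt T}\int q^ye^{t\,r(q)}\,\pi(dq).
$$

The integral is at most $(\mu(\mathrm Q)+\Gamma)\,e^{T\ell(t/T,\,y/T)}$. Hence $\limsup_kL_{t_k}(y_k)/T_k\le\ell(s,y)$.

For the reverse inequality, fix a full-support $q\in\mathrm Q$ and restrict the integral to a small neighborhood of $q$. The $\pi$-measure of this neighborhood is at least its $\mu$-measure, which is positive and does not depend on $k$. Letting $k\to\infty$ and then shrinking the neighborhood gives

$$
\liminf_kL_{t_k}(y_k)/T_k\ge y\cdot\log q+s\,r(q).
$$

Taking the supremum over $q$ completes the proof. □

### Proof of Lemma 2.8

The function $p\mapsto\ell(1,p)$ is finite and convex on $\Delta(B)$. If $p$ has full support, so does every $q\in\Theta(p)$, and $\log q$ is a subgradient at $p$. At almost every such $p$, the function is differentiable relative to the simplex. Any two subgradients then differ by a multiple of $\mathbf 1$, which forces $\Theta(p)$ to be a singleton. Both conditions of Definition 2.7 follow.

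Now let $\mathrm Q=\Delta(B)$. By Lemma A.1(i), $r(q)-\mathrm{KL}(p\|q)\le v(p)$, with equality exactly when $\tau(q)=p$. By Lemma A.1(iii), equality is attained. Hence $\Theta(p)=\tau^{-1}(p)$. □

### Proof of Theorem 2.9

Write $n_k=n(h_k)$. The dependence of $L_t$ on $k$ is left implicit. Let $S$ be the support of $p^*$. Every member of the compact set $\Theta(p)$ has support $S$, so

$$
K:=\operatorname{conv}\{(\log q_b)_{b\in S}:q\in\Theta(p)\}
$$

is compact. By (A.2) and the convexity of the level sets of $\nabla\Psi_S$, we have $\nabla\Psi_S=p^*$ on $K$.

*Step 1: bounds on increments.* Fix an integer $j\ge0$, a point $y\in\mathbb R^S$, and a vector $d\in\mathbb R^B$ that is nonnegative off $S$. We claim that

$$
\limsup_k\big[L_{t_k+j}(n_k+y+d)-L_{t_k+j}(n_k+y)\big]\le\max_{q\in\Theta(p)}d\cdot\log q . \tag{B.5}
$$

Since $s<1$, we have $t_k+j\le T_k$ for large $k$. By regularity, either $D=\mathbb R^B$ or $sp_b>0$ for all $b\in S$. So, for small $\eta>0$ and large $k$, the segment from $n_k+y$ to $n_k+y+\eta T_kd$ lies in $D$. By convexity, once $\eta T_k\geq 1$ the bracket in (B.5) is at most

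$$
\frac{L_{t_k+j}(n_k+y+\eta T_kd)-L_{t_k+j}(n_k+y)}{\eta T_k}.
$$

By Lemma 2.6(iii), this converges to $[\ell(s,sp+\eta d)-\ell(s,sp)]/\eta$.

Let $q_\eta$ attain the maximum in $\ell(s,sp+\eta d)$. Using $q_\eta$ as a candidate in $\ell(s,sp)$ shows that the last quotient is at most $d\cdot\log q_\eta$. The function $\ell$ is continuous and its objective is upper semicontinuous. Therefore every limit point of $q_\eta$ as $\eta\downarrow0$ attains $\ell(s,sp)$, which means that it belongs to $\Theta(p)$. At such a point, $q\mapsto d\cdot\log q$ is upper semicontinuous, because $q$ is positive on $S$ and $d$ is nonnegative off $S$. This proves (B.5).

*Step 2: passage to the limit.* For $y\in\mathbb R^S$, define

$$
\Lambda_j^k(y):=L_{t_k+j}(n_k+y)-L_{t_k}(n_k).
$$

On any given ball, this function is defined and convex for large $k$. Applying (B.5) at $0$ in direction $y$, and at $y$ in direction $-y$, shows that $\Lambda_j^k(y)-\Lambda_j^k(0)$ is bounded in $k$.

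Next, $\Psi_B(z)$ differs from $\max_bz_b$ by at most $\|u\|_\infty+\log|B|$. The increments $L_{t_k+j+1}(n_k+e_b)-L_{t_k+j+1}(n_k)$ are bounded above for all $b$, and bounded below for $b\in S$. By (B.4), $\Lambda_j^k(0)-\Lambda_{j+1}^k(0)$ is then bounded in $k$. Since $\Lambda_0^k(0)=0$, each sequence $(\Lambda_j^k)_k$ is pointwise bounded.

By a diagonal argument, every subsequence has a further subsequence along which each $\Lambda_j^k$ converges locally uniformly to a finite convex function $\Lambda_j$. By (B.5) with $d\in\mathbb R^S$, these limits satisfy the first hypothesis of Theorem A.2.

For $b\notin S$ and $d=e_b$, the right side of (B.5) is $-\infty$. Hence

$$
\frac{H_{t_k+j+1}(n_k+y+e_b)}{H_{t_k}(n_k)}\longrightarrow
\begin{cases}e^{\Lambda_{j+1}(y+e_b)},&b\in S,\\ 0,&b\notin S.\end{cases} \tag{B.6}
$$

The map $g\mapsto\min_x\sum_bg_be^{-u(x,b)}$ is continuous on $[0,\infty)^B$. Passing to the limit in (2.2) thus gives the second hypothesis of Theorem A.2.

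*Step 3: conclusion.* By Theorem A.2, the vector $z=(\Lambda_1(e_b))_{b\in S}$ belongs to $K+\mathbb R\mathbf 1$. By (B.6), $q(h_k)\to\operatorname{sm}(z)$ along the subsequence. Continuity of $\tau$ gives

$$
p(h_k)\to\tau(\operatorname{sm}(z))=p^* .
$$

If $\Theta(p)=\{q\}$, then $K$ is a single point and $\operatorname{sm}(z)=q$. The initial subsequence was arbitrary, so the asserted convergences hold along the whole sequence.

By Lemmas 2.6(i) and A.1(i), $\sigma_k(h_k)$ is a robust best reply to $q(h_k)$ and a best reply to $p(h_k)$. Both correspondences have closed graph, which gives the claims about limit points. □

### Proof of Theorem 2.12

*Part (i).* Fix an optimal plan and a sequence $b_1,\dots,b_t$ with $1\le t\le T$. Let $n_j$, $x_j$ and $p_j$ be the counts, the mixed action and the forecast after $j$ observations, and put $\hat p=n_t/t$. All error terms below are uniform over optimal plans, over $t$, and over sequences.

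*Step 1: payoffs in terms of forecasts.* By Lemma 2.6(i), $x_j$ attains the minimum in (2.2). The definition of the forecast then gives

$$
p_j(b)=e^{-u(x_j,b)}\,\frac{H_{j+1}(n_j+e_b)}{H_j(n_j)} .
$$

Taking logarithms and summing along the sequence, we obtain

$$
\sum_{j<t}u(x_j,b_{j+1})=L_t(n_t)-L_0(0)-\sum_{j<t}\log p_j(b_{j+1}). \tag{B.7}
$$

Lemma 2.6(iii) and compactness imply that $L_t(n_t)=T\ell(t/T,n_t/T)+o(T)$ and $L_0(0)=o(T)$. By Lemma 2.8,

$$
T\ell(t/T,n_t/T)=t\,v(\hat p)+n_t\cdot\log\hat p .
$$

The best constant action earns $t\,v(\hat p)$. So, by (B.7), the regret on this sequence equals

$$
\sum_{j<t}\log p_j(b_{j+1})-n_t\cdot\log\hat p+o(T).
$$

*Step 2: comparison with Laplace's rule.* Let $\rho_j(b)=(n_j(b)+1)/(j+|B|)$. These are the predictive probabilities of the uniform prior on $\Delta(B)$. Their product along the sequence is therefore the uniform average of $q^{n_t}$, which is at most $\hat p^{\,n_t}$. Hence the regret is at most

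$$
\sum_{j<t}\log^+\frac{p_j(b_{j+1})}{\rho_j(b_{j+1})}+o(T). \tag{B.8}
$$

*Step 3: the sum in (B.8) is $o(T)$.* Fix $\varepsilon\in(0,\frac12)$ and let $T\ge|B|$. We split the periods into three groups.

First consider the periods with $n_j(b_{j+1})<\varepsilon T$. For each value $b$ of $b_{j+1}$, the numbers $n_j(b)+1$ in these periods are distinct elements of $\{1,\dots,m\}$, where $m=\lceil\varepsilon T\rceil$. Since $p_j\le1$, these periods contribute at most

$$
|B|\sum_{i=1}^m\log\frac{2T}i\le|B|\,m\log\frac{2eT}m .
$$

In all other periods, $j\ge\varepsilon T$ and $\rho_j(b_{j+1})\ge\varepsilon/2$. Those with $j>(1-\varepsilon)T$ contribute at most $\varepsilon T\log(2/\varepsilon)$.

The remaining periods have $\varepsilon T\le j\le(1-\varepsilon)T$. On this range, $|p_j-n_j/j|\to0$ uniformly. Otherwise we could extract a sequence of plans and histories along which $j/T$ and $n_j/j$ converge while the difference stays away from zero. This would contradict Theorem 2.9(i), because every frequency $p$ is regular with $p^*=p$. Also $|\rho_j-n_j/j|\to0$ uniformly on this range. Since $\rho_j(b_{j+1})\ge\varepsilon/2$, these periods contribute $o(T)$.

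Adding the three bounds, we find

$$
\limsup_{T\to\infty}\ \sup_{\sigma\text{ optimal}}\frac{\operatorname{Reg}(\sigma)}T\le|B|\,\varepsilon\log\frac{2e}\varepsilon+\varepsilon\log\frac2\varepsilon .
$$

Let $\varepsilon\to0$. Regret is nonnegative, as the case $t=1$ shows, so part (i) follows.

*Part (ii).* Since $\mathrm Q$ is closed, there are a full-support $p^\circ$ and $\eta>0$ such that $\|q-p^\circ\|_\infty>3\eta$ for all $q\in\mathrm Q$. Let the action $a_0$ pay zero. For each $b'\in B$ and each sign, add an action that pays

$$
\kappa\big[\pm(\mathbf 1\{b=b'\}-p^\circ_{b'})-\eta\big]
$$

against $b$, where $\kappa>0$. Then $v(p)=\kappa(\|p-p^\circ\|_\infty-\eta)^+$.

By the formula $\tau(q)=q[x]$, we can take $\kappa$ so small that $\|\tau(q)-q\|_\infty<\eta$ for all $q$. Then $v(\tau(q))>0$ for all $q\in\mathrm Q$. So no best reply to such a worst case puts weight on $a_0$.

By Lemma 2.8, there is a regular $p$ with $\|p-p^\circ\|_\infty<\eta/2$. Every action other than $a_0$ has expected utility at most $-\kappa\eta/2$ against $p$.

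Let $b_1,b_2,\dots$ be i.i.d. with law $p$, and take any sequence of optimal plans $\sigma_T$. Fix $s\in(0,1)$. By the strong law of large numbers and Theorem 2.9(i), the weight on $a_0$ after $\lfloor sT\rfloor$ observations tends to zero almost surely. Bounded convergence, over both the sequence and $s$, gives

$$
\limsup_T\ \mathbb E F_{\sigma_T}/T\le-\kappa\eta/2 .
$$

For each $T$, some sequence gives a payoff no larger than this expectation, while $a_0$ earns zero on it. Hence $\liminf_T\operatorname{Reg}(\sigma_T)/T\ge\kappa\eta/2$. □

### Proof of Corollary 2.15

Fix a player. Let $x_t$ be her mixed action in period $t$, $a_t$ its realization, and $b_t$ the opponents' profile. Given the past, $a_t$ and $b_t$ are independent. The partial sums of $u(a_t,b_t)-u(x_t,b_t)$ therefore form a martingale with bounded increments, and the total is $O(\sqrt T)$ in $L^2$.

Theorem 2.12(i) applies to every realized sequence. So, with probability tending to one, the empirical distribution satisfies all the inequalities that define a coarse correlated equilibrium up to $o(1)$. Compactness gives the first claim.

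In a zero-sum game, a coarse correlated equilibrium $\gamma$ with marginals $\gamma_1$ and $\gamma_2$ satisfies

$$
\max_aU(a,\gamma_2)\le\mathbb E_\gamma u\le\min_bu(\gamma_1,b).
$$

Hence both marginals are optimal strategies. □

### Proof of Theorem 2.17

(i) Let $\alpha^T$ be a $T$-steady state. Fix a player $i$ and put $p=\alpha^T_{-i}$. In each period her action is independent of the opponents' current profile, so

$$
\mathbb E_{p^{\otimes T}}F_{\sigma_i}=T\,U(\alpha_i^T,p).
$$

By Lemma A.1(iii), there is $q\in\mathrm Q_i$ with $\tau(q)=p$. Use $P=p^{\otimes T}$ in the definition of $W_{\sigma_i}(q)$. Together with Lemma 2.5(iii) and (2.1), this gives

$$
U(\alpha_i^T,p)+\mathrm{KL}(p\|q)\ \ge\ \frac{W_{\sigma_i}(q)}T\ \ge\ r(q)-\varepsilon_T\ =\ v(p)+\mathrm{KL}(p\|q)-\varepsilon_T .
$$

The relative entropy is finite and cancels. Thus $\alpha_i^T$ is an $\varepsilon_T$-best reply to $\alpha_{-i}^T$. Passing to the limit shows that $\alpha$ is a Nash equilibrium.

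(ii) Let $X$ be the compact convex set of robust best replies to $q$. Fix $s\in(0,1)$ and $\varepsilon>0$. By Theorem 2.9(ii), there is a neighborhood of $\alpha_{-i}$ with the following property. For all large $T$, every optimal plan prescribes an action within $\varepsilon$ of $X$ at every history of length $\lfloor sT\rfloor$ whose frequency lies in that neighborhood. Otherwise a diagonal sequence of histories would contradict the theorem.

By Chebyshev's inequality, along the steady states the frequency at that age lies in this neighborhood with probability tending to one. Since $X$ is convex, the distance from the law of the next action to $X$ tends to zero. Averaging over $s$ and using bounded convergence gives $\alpha_i\in X$. □
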